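\documentclass{article}
\usepackage[total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tH}{\widetilde H}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\begin{document}
\title{Heisenberg-Limited Learning of Fermi-Hubbard Models\\ without Quantum Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an interacting many-body Hamiltonian can be learned at the Heisenberg limit with no pulses and no applied fields. For the strongly coupled extended Fermi-Hubbard ring, all site-dependent coefficients are estimated to accuracy $\eps$ in total evolution time $\tilde\OO(\eps^{-1})$, with a constant independent of the system size. The guarantee holds in the worst case and includes translation-invariant rings. The protocol uses domain walls, which particle-number conservation keeps in place, as local clocks. Without interactions, the same task requires time $\Omega(\eps^{-2})$. We also show that almost every ordinary Hubbard model on any graph can be learned at the Heisenberg limit without control, with an instance-dependent constant.
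\end{abstract}

\section{Introduction}

Hamiltonian learning asks for the coefficients of an unknown Hamiltonian $H$, given access to its time evolution. It is needed, for example, to calibrate cold-atom simulators of the Fermi-Hubbard model \cite{TS}. The simplest experiment prepares a state, waits, and measures. For a two-level system with a known axis, such Ramsey experiments reach accuracy $\eps$ in total evolution time of order $\eps^{-1}$, the Heisenberg limit. For local many-body Hamiltonians they are known to reach the standard quantum limit $\eps^{-2}$ \cite{HKT}.

The difficulty is that a local phase must survive for a time $\eps^{-1}$, while the couplings being learned spread it in constant time. Heisenberg-limited protocols therefore act on the system while it evolves. Huang, Tong, Fang and Su \cite{HTFS} insert random unitaries that reshape $H$ into decoupled pieces. Ni, Li and Ying \cite{NLY} do this for the Fermi-Hubbard model on $N$ sites with $\tilde\OO(N\eps^{-2})$ insertions, and ask whether fewer would suffice; see also \cite{MH}. Later protocols use pulses at longer intervals \cite{BLMT,SLO} or static fields. Brahmachari, Zhu, Marvian and Tong \cite{BZMT} treat a constant number of qubits with fields of constant strength. Shin, Lee, Marvian and Tong \cite{SLMT} treat lattices with fields of strength $\mathrm{polylog}(\eps^{-1})$.

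There is strong evidence that control cannot be dropped altogether. Dutkiewicz, O'Brien and Schuster \cite{DOS} prove a control-free lower bound $\Omega(\eps^{-2})$ in two situations: when some change of the coefficients preserves the spectrum to first order, and when extensively many coefficients are unknown and eigenstate thermalization holds on the states used. Zhou and Gong \cite{ZG} prove that $\eps^{-2}$ is the optimal control-free rate, up to a logarithm, for unstructured Hamiltonians. Recent work accordingly takes the standard quantum limit as the goal when there is no control \cite{GMCCH}.

In this paper we reach the Heisenberg limit, up to logarithms, for all coefficients of an interacting Fermionic chain, with no control and at a cost independent of its length. We know of no earlier result of this kind for a many-body model with non-commuting terms. The initial state takes over the role of the control. A wall between a full and an empty region cannot move without changing the particle number, and it cannot emit particles without changing the energy. We show that the energies of a few types of walls determine every coefficient stably, including the hopping amplitudes. These states do not thermalize during the experiment, so there is no conflict with \cite{DOS}.

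Several ingredients have precedents. That eigenvalues carry the Heisenberg-limited information is explained in \cite{PB,DOS}, and \cite{BZMT} recovers coefficients by inverting energy gaps measured under applied fields. Gapped kinks and nearly immobile droplets are well known in the XXZ chain \cite{ASW,KN,NS}. Frozen domain walls have recently been identified as a source of long-lived local coherence \cite{GV}.

\section{Main results}
\subsection{Preliminaries and Notations}

Let $c_{j\sigma}$ annihilate a Fermion of spin $\sigma\in\{\up,\dn\}$ at site $j$, and let $\ket{-}$ be the vacuum. Put $n_{j\sigma}=c_{j\sigma}^\dagger c_{j\sigma}$ and $s_j=n_{j\up}+n_{j\dn}-1$. A site is \emph{full}, \emph{single} or \emph{empty} when $s_j$ is $1$, $0$ or $-1$. Bond $j$ joins the sites $j$ and $j+1$, and $T_j=\sum_\sigma(c_{j\sigma}^\dagger c_{j+1,\sigma}+c_{j+1,\sigma}^\dagger c_{j\sigma})$. The extended Hubbard model on the ring $\mathbb Z_N$, in its particle-hole symmetric form, is
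\begin{equation}\label{eq:H}
H=\sum_{j}\Big[-h_jT_j+\xi_j\big(n_{j\up}-\tfrac12\big)\big(n_{j\dn}-\tfrac12\big)+V_js_js_{j+1}-\mu_js_j\Big].
\end{equation}
All $4N$ real coefficients are unknown. Fix any $\bar\xi\ge0$. For a small constant $\rho$ and an integer $K$, later of order $\log\eps^{-1}$, we call the coefficients \emph{admissible} if
\begin{equation}\label{eq:adm}
|V_j-1|\le\rho,\qquad|\xi_j-\bar\xi|\le\rho,\qquad |h_j|^2\le\rho,\qquad|\mu_j|\le\rho/K\qquad\text{for all }j.
\end{equation}
Only the last condition involves $\eps$, and it holds at every accuracy when $\mu=0$. The letters $C,c$ denote positive constants that depend only on $\bar\xi$ and may change from line to line.

A \emph{control-free protocol} is a finite sequence of experiments. Each one prepares a state, applies $e^{-\ii Ht}$ once, and measures. An experiment may depend on earlier outcomes. The total evolution time is the largest possible sum of the times $t$.

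We use two standard tools. The first is robust phase estimation (RPE).

\begin{lemma}[\cite{KLY,NLY2}]\label{lem:rpe}
Let $|\omega|\le\omega_{\max}$ and $0<\delta\le\omega_{\max}$. Suppose that for each $0<t\le4/\delta$ we can sample variables $X,Y\in[-1,1]$ with $|\mathbb EX+\ii\mathbb EY-e^{\ii\omega t}|\le\frac12$. Put $L=\lceil\log_2(2\omega_{\max}/\delta)\rceil$. Then $\OO(\log(2L/\eta))$ samples at each of the times $2^l/\omega_{\max}$, $0\le l\le L$, determine $\omega$ within $\delta$ with probability at least $1-\eta$.
\end{lemma}

The second is a consequence of the Fermionic Lieb-Robinson bound \cite{NSY}. Write $H_\Lambda$ for the sum of the terms supported in $\Lambda$. There is a constant $v$, depending only on a bound on the coefficients, with the following property. If $O$ is an even operator on at most six consecutive sites, and $\Lambda$ contains all sites within distance $v(t+1)$ of them, then
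\begin{equation}\label{eq:LR}
\|e^{\ii Ht}Oe^{-\ii Ht}-e^{\ii H_\Lambda t}Oe^{-\ii H_\Lambda t}\|\le\|O\|/100 .
\end{equation}

\subsection{Main algorithm and theoretical results}

We cover the ring with alternating full and empty intervals of length $\OO(\log\eps^{-1})$. Every other wall is put in a superposition of two shapes, and we measure how fast the relative phase turns. Algorithm~\ref{alg} gives the outline.

\begin{algorithm}[ht]
\caption{Control-free learning of the extended Hubbard ring}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\eps$ and failure probability $\eta$.
\FOR{$r=0,1,\dots,r_*$, with $\delta_r=2^{-r}\delta_0$}
\FOR{each layout of walls (Section~\ref{sec:many})}
\STATE Prepare bare walls if $r=0$. Otherwise prepare walls dressed according to the current estimate (Section~\ref{sec:single}).
\STATE Let the system evolve under $H$, and measure a two-mode observable at each probe wall.
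\STATE Repeat as RPE prescribes, obtaining each frequency within $\delta_r$.
\ENDFOR
\STATE Compute new coefficient estimates from the frequencies (Section~\ref{sec:decode}).
\ENDFOR
\STATE \textbf{Output:} $\hat h_j,\hat\xi_j,\hat V_j,\hat\mu_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Informal]
Let $H$ in \eqref{eq:H} be admissible, with hoppings bounded away from zero and $N$ at least a constant multiple of $\log\eps^{-1}$. All coefficients can be estimated within $\eps$, each with failure probability $\eta$, using
\begin{itemize}
\item $\tilde\OO(\eps^{-1}\log\eta^{-1})$ total evolution time;
\item $\mathrm{polylog}(\eps^{-1})\log\eta^{-1}$ experiments;
\item no inserted unitaries, no applied fields and no ancillas.
\end{itemize}
The bounds do not depend on $N$.
\end{theorem}

Theorem~\ref{thm:main} is the formal statement. The time is optimal up to logarithms even among protocols with control, because changing one coefficient by $3\eps$ changes the final state of any protocol of duration $T$ by $\OO(\eps T)$.

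Three further results accompany it. Any single coefficient can be learned at the same rate from occupation states with one two-mode Gaussian rotation, robustly against preparation and measurement errors (Corollary~\ref{cor:one}). Without interactions, time $\Omega(\eps^{-2})$ is necessary (Theorem~\ref{thm:free}). For the on-site model of \cite{NLY}, on any graph and at any coupling strength, the Heisenberg limit is attainable without control outside a set of measure zero (Theorem~\ref{thm:generic}).

\section{Method description}

We first study one wall, then recover the coefficients from wall energies, and then run many walls in parallel. It is convenient to work with
\begin{equation}
\tH=\sum_j\Big[h_jT_j+\tfrac12\xi_j(1-s_j^2)+V_j(1-s_js_{j+1})+\mu_js_j\Big].
\end{equation}
This is a constant minus $H$, so the evolution equals $e^{\ii\tH t}$ up to a global phase.

\subsection{Single-wall case}\label{sec:single}

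A \emph{wall} $w=(a,b)$ of width $k=a-b\in\{0,\dots,4\}$ is the configuration of an interval $I$ in which spin $\up$ occupies the sites $j\le a$ and spin $\dn$ occupies the sites $j\le b$. Thus $k$ single sites separate a full region from an empty one. We require $I\supseteq[b-K,a+K+1]$.

Let $\bn$ be a configuration of $I$ with the same two particle numbers as $w$. Matching the particles of each spin in order, every particle has moved weakly to the right, and the displacements form a pair of integer partitions. Let $D(\bn)$ be the total displacement. A hop changes $D$ by $\pm1$, and $\bn$ is reached from $w$ by $D(\bn)$ hops. In particular,
\begin{equation}\label{eq:sD}
\textstyle\sum_j|s_j(\bn)-s_j(w)|\le2D(\bn).
\end{equation}
Let $P_w$ project onto these configurations with $D\le K$. They agree with $w$ outside $[b-K+1,a+K]$, so the first site of $I$ is full and the last is empty. By the standard bound on the number of partitions, $P_w$ has rank $e^{\OO(\sqrt K)}$. On its range define
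\[
H_w=P_w\big(\tH_I-\bra w\tH_I\ket w\big)P_w .
\]
This matrix does not depend on $I$, and it involves only the coefficients within distance $K+5$ of $a$. We write $g_j=h_j^2$ and $x=(V_j,\xi_j,g_j,\mu_j)_j$.

\begin{lemma}\label{lem:wall}
There is $\rho_0>0$, depending only on $\bar\xi$, such that the following holds for $\rho\le\rho_0$, all $K\ge1$ and all admissible coefficients. The matrix $H_w$ has exactly one eigenvalue $\Sigma_w$ in $(-\frac12,\frac12)$, and it is simple. Let $\psi_w$ be its unit eigenvector with $\braket{w|\psi_w}>0$, and put $E_w=\bra w\tH_I\ket w+\Sigma_w$.
\begin{enumerate}
\item[(a)] $\|2^D(\psi_w-\ket w)\|\le C\sqrt\rho$ and $\|(\tH_I-E_w)\psi_w\|\le CK2^{-K}$.
\item[(b)] If two admissible choices of $(V,\xi,h,\mu)$ differ by at most $\delta$ in each entry, their vectors $\psi_w$ differ by at most $CK\delta$.
\item[(c)] With $\gamma_0=1/(1+\bar\xi)$, $\gamma_1=\frac12$ and $\gamma_k=1$ for $k\ge2$,
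\[
\Sigma_w=-\gamma_k(g_a+g_b)+R_w(x),\qquad|R_w(x)-R_w(x')|\le C\rho\|x-x'\|_\infty .
\]
\end{enumerate}
\end{lemma}

We call $\ket w$ the \emph{bare} wall and $\psi_w$ the \emph{dressed} wall.

\begin{proof}
\emph{The unperturbed gap.} Let $W=\sum_j(1-s_js_{j+1})$, and let $S$ be the number of single sites. At $V=1$, $\xi=\bar\xi$, $h=\mu=0$, the matrix $H_w$ is the diagonal matrix
\[
B(\bn)=W(\bn)-W(w)+\tfrac12\bar\xi\,(S(\bn)-k).
\]
There are $k$ more up spins than down spins, so $S\ge k$ and $S\equiv k\pmod 2$. If the single sites form $p$ maximal runs, and $q$ bonds join a full site to an empty one, then
\begin{equation}\label{eq:W}
W=S+p+2q,\qquad p+q\ge1 .
\end{equation}
For $k\ge1$ this gives $W\ge k+1=W(w)$, with equality only if $S=k$, $p=1$, $q=0$. For $k=0$ it gives $W\ge2=W(w)$, with equality only if $S=0$, $q=1$. In either case equality makes $\bn$ a translate of $w$, and the particle number then forces $\bn=w$. Hence
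\[
B(w)=0,\qquad B(\bn)\ge1\ \ (\bn\ne w),\qquad S\le W\le B+5 .
\]

\emph{A relative bound.} No hop crosses a bond with $s_js_{j+1}=1$, so $\bn$ allows at most $2W(\bn)$ hops. A hop affects three bonds and changes $W$ by at most $6$. Let $A$ be a matrix whose entries have modulus at most $\alpha$ and connect only configurations one hop apart. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:rel}
\|A\phi\|^2\le\alpha^2\sum_{\bn}2W(\bn)\cdot2(W(\bn)+6)\,|\phi(\bn)|^2\le C\alpha^2\|(B+1)\phi\|^2 .
\end{equation}
Now allow complex coefficients satisfying \eqref{eq:adm} with $\rho\le1$, and write $2^DH_w2^{-D}=B+Z$. This exponential weighting, as in \cite{CT}, multiplies each hopping entry by $2$ or $\frac12$. By \eqref{eq:sD} and $D\le K$, the diagonal of $Z$ is bounded by $C\rho(B+1)$. Together with \eqref{eq:rel}, this gives $\|Z(B+1)^{-1}\|\le C\sqrt\rho$, uniformly in $K$.

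\emph{The eigenvector.} On the circle $|z|=\frac12$ we have $\|(B+1)(B-z)^{-1}\|\le4$. So there is a constant $\rho_1$ such that $\|Z(B-z)^{-1}\|\le\frac12$ there whenever $\rho\le\rho_1$. By the Neumann series, the Riesz projection $\Pi$ of $B+Z$ for this circle is analytic in the coefficients, has rank one, and satisfies $\|\Pi-\ket w\!\bra w\|\le C\sqrt\rho$. The enclosed eigenvalue $\Sigma_w$ is analytic, and $|\Sigma_w|<\frac12$.

Take $\rho_0\le\rho_1/4$ sufficiently small. For real coefficients, $\psi_w$ is the normalization of $2^{-D}\Pi\ket w$, which proves the first bound in (a). The vector $(\tH_I-E_w)\psi_w=(1-P_w)\tH_I\psi_w$ comes from hops out of the configurations with $D=K$. That component of $\psi_w$ has norm at most $C2^{-K}$, and only $\OO(K)$ hopping terms act on it. This proves (a). For (b), move the coefficients in a direction of sup norm one. The vector $2^{-D}\Pi\ket w$ stays analytic and bounded on a complex disc of radius $c/K$, so Cauchy's estimate bounds its derivative by $CK$.

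\emph{The eigenvalue.} Conjugation by the Fermion parity of the sites up to $j$ changes the sign of $h_j$ and nothing else. Thus $\Sigma_w$ is even in each $h_j$. It is therefore an analytic function of $y=(V-1,\xi-\bar\xi,g,K\mu)$ on $\|y\|_\infty<\rho_1$, bounded by $\frac12$. Apply Cauchy's estimate to $(z_1,z_2)\mapsto\Sigma_w(y+z_1u+z_2u')$ with $\|u\|_\infty=\|u'\|_\infty=1$. It bounds all second directional derivatives on $\|y\|_\infty\le\rho_0$ by $8/\rho_1^2$, whatever the number of variables. Consequently
\begin{equation}\label{eq:grad}
\|\nabla_y\Sigma_w(y)-\nabla_y\Sigma_w(0)\|_1\le C\rho\qquad\text{for }\|y\|_\infty\le\rho .
\end{equation}
Since $\Sigma_w=0$ when $g=0$, its linear part at $y=0$ is given by second-order perturbation theory in $h$. Exactly two hops leave $w$: spin $\up$ across bond $a$, and spin $\dn$ across bond $b$. By \eqref{eq:W}, each leads to $B=1+\bar\xi$ if $k=0$, to $B=2$ if $k=1$, and to $B=1$ if $k\ge2$. The linear part is thus $-\gamma_k(g_a+g_b)$, and \eqref{eq:grad} gives the Lipschitz bound in $(V,\xi,g)$.

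In the variables $\mu$, \eqref{eq:grad} would lose a factor $K$. We use instead the Hellmann-Feynman formula, \eqref{eq:sD} and (a):
\[
\sum_j|\partial_{\mu_j}\Sigma_w|=\sum_j|\bra{\psi_w}s_j\ket{\psi_w}-s_j(w)|\le2\bra{\psi_w}D\ket{\psi_w}\le C\rho.\qedhere
\]
\end{proof}

\subsection{From wall energies to coefficients}\label{sec:decode}

Parity superselection lets us superpose only walls whose widths have the same parity. A \emph{transition} at $a$ is a pair of walls
\[
w=(a,b),\qquad w'=(a+1,b\pm1).
\]
There are eight types. The \emph{frequency} of a transition is $E_{w'}-E_w$, computed on a common interval. It is independent of that interval and bounded by a constant.

The particle-hole unitary $c_{j\sigma}\mapsto c_{j\sigma}^\dagger$ changes $(h,\mu)$ to $(-h,-\mu)$ and fixes $V$ and $\xi$. Applying it to the initial state and the observables of an experiment therefore gives the same experiment for the parameters $(V,\xi,g,-\mu)$. We call this the \emph{conjugate} experiment. Let $F(x)\in\mathbb R^{16N}$ list the frequencies of all transitions and their conjugates.

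\begin{lemma}\label{lem:decode}
Let $\rho$ be sufficiently small, let the coefficients be admissible with $h_j\ge\kappa>0$, and let $0<\delta<1$. From any vector $\hat F$ one can compute admissible estimates with $\hat h_j\ge\kappa$ that have the following property. If $\hat F$ is within $\delta$ of $F(x)$ at all positions within distance $CK\log(2/\delta)$ of $j$, then the four estimates with index $j$ have error at most $C\delta/\kappa$.
\end{lemma}

\begin{proof}
Put $M_a=\sum_{j\in I,\,j\le a}\mu_j$. By Lemma~\ref{lem:wall}(c), up to a constant depending only on $I$,
\begin{gather*}
E_{(a,b)}=f(a,b)+M_a+M_b+R_{(a,b)}(x),\\
f(a,b)=\sum_{j=b}^aV_j+\mathbf 1_{a=b}V_a+\frac12\sum_{j=b+1}^a\xi_j-\gamma_{a-b}(g_a+g_b).
\end{gather*}
Hence $F=F_0+R$, where $F_0$ is linear and $R$ is $C\rho$-Lipschitz in the sup norm. We first construct a local left inverse of $F_0$.

For the transition $(a-1,a-1)\to(a,a)$, the entry of $F_0x$ and its conjugate differ by $4\mu_a$. This recovers $\mu$. Averaging any entry with its conjugate gives $f(w')-f(w)$. The transitions connect all walls of even width, and also all walls of odd width. We can therefore evaluate any \emph{balanced} combination of nearby values of $f$, meaning one whose coefficients sum to zero within each parity class.

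Consider the mixed difference
\[
\Delta(a,b)=f(a+1,b-1)+f(a,b)-f(a+1,b)-f(a,b-1),\qquad0\le a-b\le2 .
\]
It vanishes on any function of $a$ plus a function of $b$. Up to such terms, $f(a,b)$ equals $\mathbf 1_{a=b}V_a+(1-\gamma_{a-b})(g_a+g_b)$. Writing $\alpha_a=\frac12(g_a+g_{a+1})$ and $\beta_a=V_a+2(1-\gamma_0)g_a$, we obtain
\[
\Delta(a+1,a-1)=0,\qquad\Delta(a+1,a)=\alpha_a,\qquad\Delta(a,a)=\beta_a-\alpha_a-\alpha_{a-1}.
\]
The sum of one $\Delta$ with $a-b$ even and one with $a-b$ odd is balanced. So we can evaluate
\[
\alpha_a=\Delta(a+1,a)+\Delta(a+1,a-1),\qquad\beta_a=\Delta(a,a)+\Delta(a+1,a)+\alpha_{a-1},
\]
and then
\[
(2-\gamma_0)(g_{a+1}-g_a)=\beta_{a+1}-\beta_a-\tfrac12\big[f(a+1,a+1)-f(a,a)\big].
\]
Since $2-\gamma_0\ge1$, this difference and $\alpha_a$ give $g_a$, and then $\beta_a$ gives $V_a$. Finally, the balanced combination
\[
f(a+1,a)-f(a,a)+\tfrac12\Delta(a+1,a-1)=\tfrac12\xi_{a+1}+V_{a+1}-V_a-\alpha_a+2\gamma_0g_a
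\]
gives $\xi_{a+1}$. These formulas define a linear map $\mathcal L$ of bounded range, with $\mathcal LF_0=\mathrm{id}$ and $\|\mathcal L\|_{\infty\to\infty}\le C$.

Choose $\rho$ so that $\mathcal LR$ is $\frac12$-Lipschitz. Let $\mathrm{clip}$ be the coordinatewise projection onto the box given by \eqref{eq:adm} and $g_j\ge\kappa^2$. Starting anywhere in this box, iterate
\[
x^{(n+1)}=\mathrm{clip}\,\mathcal L\big(\hat F-R(x^{(n)})\big).
\]
The true parameters satisfy $x=\mathcal L(F(x)-R(x))$. Therefore
\[
|x^{(n+1)}_j-x_j|\le C\max_i|\hat F_i-F_i(x)|+\tfrac12\max_i|x^{(n)}_i-x_i|,
\]
where $i$ ranges over positions within distance $CK$ of $j$, and $|\cdot|$ is the sup norm of the entries at one position. After $\lceil\log_2\delta^{-1}\rceil$ steps the error at $j$ is at most $C\delta$. Setting $\hat h_j=\sqrt{\hat g_j}$ costs a factor of at most $1/(2\kappa)$.
\end{proof}

\subsection{Multiple-wall case}\label{sec:many}

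A \emph{layout} divides the ring into an even number of intervals, called cells, of two alternating kinds. A \emph{probe cell} carries a transition $w\to w'$; it begins full and ends empty. A \emph{return cell} carries the mirror image $w$ of a wall of width zero; it begins empty and ends full. Every wall has the margins required in Section~\ref{sec:single}, and Lemma~\ref{lem:wall} applies to mirror walls by reflection. Define
\[
\phi_I(t)=\tfrac1{\sqrt2}\big(e^{\ii E_wt}\psi_w+e^{\ii E_{w'}t}\psi_{w'}\big)\ \ \text{(probe cell)},\qquad
\phi_I(t)=e^{\ii E_wt}\psi_w\ \ \text{(return cell)}.
\]
We prepare a state $\bigwedge_I\hat\phi_I$. Here $\hat\phi_I$ is $\phi_I(0)$ with each dressed wall replaced either by the bare wall or by the dressed wall of an admissible estimate. Every factor has definite parity.

In a probe cell, let $Q$ be $\pm c_{a+1,\up}^\dagger c_{b+1,\dn}^\dagger$ or $\pm c_{a+1,\up}^\dagger c_{b\dn}$, chosen so that $Q\ket w=\ket{w'}$. We measure
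\[
X=Q+Q^\dagger\qquad\text{or}\qquad Y=\ii(Q-Q^\dagger).
\]
These are quadratic two-mode observables of norm one, and those of different cells commute. The bare probe state is the two-mode Gaussian rotation $e^{\frac\pi4(Q-Q^\dagger)}\ket w$.

\begin{lemma}\label{lem:signal}
Fix a probe with frequency $\omega$, and a time $t$. Suppose that $m$ cells come within distance $v(t+1)$ of the support of $Q$, and that $\|\hat\phi_I-\phi_I(0)\|\le\zeta$ for each of them. Then
\begin{equation}\label{eq:signal}
\big|\braket X_t+\ii\braket Y_t-e^{\ii\omega t}\big|\le\tfrac1{50}+C\big(\sqrt\rho+\sqrt m\,\zeta+mtK2^{-K}\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $X+\ii Y=2Q^\dagger$. Let $\Lambda$ be the union of the $m$ cells. By \eqref{eq:LR}, at a cost of $\frac1{50}$ we may evolve with $\tH_\Lambda$ and discard the other cells.

Put $\Phi(t)=\bigwedge_{I\subseteq\Lambda}\phi_I(t)$. The overlap of the prepared state with $\Phi(0)$ has modulus at least $1-m\zeta^2/2$. Up to a phase, the two states are therefore within $\sqrt m\,\zeta$.

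In every configuration occurring in $\Phi(t)$, a bond between two cells has both ends full or both ends empty. Both $T_j$ and $1-s_js_{j+1}$ annihilate such a configuration, so $\tH_\Lambda\Phi(t)=\sum_I\tH_I\Phi(t)$. Lemma~\ref{lem:wall}(a) now gives $\|\Phi'(t)-\ii\tH_\Lambda\Phi(t)\|\le CmK2^{-K}$. By Duhamel's formula,
\[
\|e^{\ii\tH_\Lambda t}\Phi(0)-\Phi(t)\|\le CmtK2^{-K}.
\]
Finally, $Q^\dagger$ removes one up spin from the probe cell. Hence
\[
\bra{\Phi(t)}2Q^\dagger\ket{\Phi(t)}=e^{\ii\omega t}\bra{\psi_w}Q^\dagger\ket{\psi_{w'}},
\]
and the last matrix element is within $C\sqrt\rho$ of $1$ by Lemma~\ref{lem:wall}(a).
\end{proof}

The term $\sqrt m\,\zeta$ accounts for imperfect walls, which can emit particles that disturb other probes. This is why the algorithm works in rounds. From one round to the next, $m$ doubles while $\zeta$ halves.

\begin{theorem}\label{thm:main}
For every $\bar\xi\ge0$ there is $\rho>0$, and for every $\kappa\in(0,\sqrt\rho)$ there are constants $C_1,C_2$, such that the following holds. Let $0<\eps,\eta\le\frac12$, $K=\lceil C_1\log\eps^{-1}\rceil$ and $N\ge C_2K$. For every Hamiltonian \eqref{eq:H} satisfying \eqref{eq:adm} and $h_j\ge\kappa$, the control-free Algorithm~\ref{alg} estimates all $4N$ coefficients, each within $\eps$ with probability at least $1-\eta$. It uses
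\begin{itemize}
\item total evolution time $\OO\big(\eps^{-1}\log\frac1\eps\,\log\frac1{\eps\eta}\big)$;
\item $\OO\big(\log^3\frac1\eps\,\log\frac1{\eps\eta}\big)$ experiments;
\item two-mode Gaussian measurements, and initial states that are products over blocks of $\OO(\log\frac1\eps)$ sites, each block a superposition of $e^{\OO(\sqrt{\log(1/\eps)})}$ occupation configurations.
\end{itemize}
The implied constants depend only on $\bar\xi$ and $\kappa$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $C_0$ be the constant in the error bound of Lemma~\ref{lem:decode}. Put $\delta_0=c_0\kappa/K$ with a small constant $c_0$, and $\delta_r=2^{-r}\delta_0$. Let $r_*$ be the least $r\ge0$ with $C_0\delta_r/\kappa\le\eps$. Then
\begin{equation}\label{eq:dstar}
\delta_{r_*}^{-1}\le\max\{K/(c_0\kappa),\,2C_0/(\kappa\eps)\}.
\end{equation}
Call an estimate from round $r$ \emph{accurate} if its error is at most $C_0\delta_r/\kappa$.

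\emph{Layouts.} Let $\ell=\lceil v(4/\delta_0+1)\rceil+K+10=\OO(K)$, and choose $C_2$ so that $N\ge4\ell$. Mark sites on the ring with consecutive distances between $4\ell$ and $8\ell$. For each marked $a$, take $[a-\ell,a+\ell]$ as a probe cell. The gaps are return cells, with walls at their midpoints. Use the $8\ell$ consecutive translates of this pattern, the eight transition types, and the conjugate experiments. These $\OO(K)$ layouts cover every entry of $F$. In round $r$ we run RPE on all probes of each layout at once, with accuracy $\delta_r$ and failure probability $\eta'$.

\emph{Bias.} We show that the right side of \eqref{eq:signal} is at most $\frac14$ for $t\le4/\delta_r$. In round $0$ we have $m=1$, and $\zeta\le C\sqrt\rho$ by Lemma~\ref{lem:wall}(a). In round $r\ge1$ we have $m\le C2^r$, since each cell has at least $\ell$ sites. If the previous estimates are accurate on these $m$ cells, Lemma~\ref{lem:wall}(b) gives
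\[
\zeta\le CK\delta_{r-1}/\kappa\le Cc_02^{-r},\qquad\text{so}\qquad\sqrt m\,\zeta\le Cc_0 .
\]
In every round, $2^rK\le\delta_r^{-1}$ implies $mtK2^{-K}\le C\delta_r^{-2}2^{-K}$. Choose $\rho$ and $c_0$ small, and then, using \eqref{eq:dstar}, choose $C_1$ large. The bias is then at most $\frac14$, and Lemma~\ref{lem:rpe} applies.

\emph{Failure probability.} We have $\delta_{r_*}^{-1}=\OO(\eps^{-1})$ and $r_*=\OO(K)$. By Lemma~\ref{lem:decode}, an estimate is accurate if the RPE calls of its round succeed within distance $\OO(K^2)$. A call meets the hypothesis of Lemma~\ref{lem:rpe} if the previous estimates are accurate within distance $\OO(\eps^{-1})$. Following these requirements back from one final estimate gives a fixed set of $\OO(K^2/\eps)=\OO(\eps^{-2})$ calls. Conditional on any history in which the calls of this set from earlier rounds succeeded, each call in the set fails with probability at most $\eta'$. Taking $\eta'$ to be a small constant times $\eta\eps^2$, a union bound gives failure probability at most $\eta$.

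\emph{Cost.} In round $r$, each layout takes time $\OO(\delta_r^{-1}\log\frac1{\eps\eta})$ and $\OO(K\log\frac1{\eps\eta})$ experiments. There are $\OO(K)$ layouts and $\OO(K)$ rounds, and the times form a geometric series. The description of the states follows from the bound on the rank of $P_w$.
\end{proof}

Replacing $\eta$ by $\eta/(4N)$ makes all estimates correct simultaneously. The classical work is $N\,\mathrm{polylog}(\eps^{-1})$ eigenvalue problems of dimension $\eps^{-o(1)}$. If only one probe is used at a time, dressing is unnecessary.

\begin{corollary}\label{cor:one}
Under the assumptions of Theorem~\ref{thm:main}, any one coefficient can be estimated within $\eps$, with probability at least $1-\eta$, in total time $\OO(\eps^{-1}\log^2\frac1\eps\,\log\frac1{\eps\eta})$. The protocol is control-free and nonadaptive. Each initial state is an occupation state followed by one two-mode Gaussian rotation. Preparation and measurement errors may shift each measured expectation by up to $\frac18$.
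\end{corollary}

\begin{proof}
Use bare walls, with one probe cell and one return cell. Then $m\le2$ at all times and $\zeta\le C\sqrt\rho$. For small $\rho$, the bound \eqref{eq:signal} is at most $\frac14$ for $t\le4/\delta_{r_*}$. The additional errors raise it to at most $\frac12$. Estimate, one at a time and within $\delta_{r_*}$, the $\OO(K^2)$ frequencies that Lemma~\ref{lem:decode} requires.
\end{proof}

\begin{remark}
The proofs also apply to $-H$, that is, to attractive interactions. A known uniform chemical potential can be added, since it shifts each frequency by a known amount. If the interactions are written as $\xi_jn_{j\up}n_{j\dn}+V_jn_jn_{j+1}$, they contribute $-\frac12\xi_j-V_{j-1}-V_j$ to $\mu_j$. That form is thus covered when these numbers lie within $\rho/K$ of a known constant.
\end{remark}

\subsection{Non-interacting case}

With the interactions removed there are fewer unknowns, but learning them takes quadratically longer. The argument uses the isospectral obstruction of \cite{DOS}. To make it uniform in $N$, we use a localized deformation of Kac-van Moerbeke type \cite{KvM}.

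\begin{theorem}\label{thm:free}
Let $\eps\le\frac16$ and $N\ge3\log_2\eps^{-1}$. Suppose a control-free protocol estimates $h_1$ within $\eps$, with probability at least $\frac23$, for all Hamiltonians \eqref{eq:H} with $V=\xi=\mu=0$ and $h_j\in[\frac12,2]$. Then its total evolution time is $\Omega(\eps^{-2})$, with an absolute constant. This holds even if each experiment may use ancillas and arbitrary states and measurements.
\end{theorem}

After rescaling time, the same bound holds for the range $h_j\in[\frac14\sqrt\rho,\sqrt\rho]$, which Theorem~\ref{thm:main} allows.

\begin{proof}
On $\mathbb Z$, take $h_0=2$ and $h_j=1$ otherwise. Let $\mathsf h$ be the symmetric nearest-neighbor matrix with $\mathsf h_{j,j+1}=h_j$. Put $\varphi_j=\varphi_{1-j}=2^{-j}$ for $j\ge1$. Then $(\varphi_j)$ and $((-1)^j\varphi_j)$ are eigenvectors with eigenvalues $\pm\frac52$. So the matrix $\Gamma_{jk}=\varphi_j\varphi_k\mathbf 1_{j-k\text{ even}}$ commutes with $\mathsf h$.

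Let $A_{jk}=\operatorname{sgn}(k-j)\Gamma_{jk}$. The matrix $[A,\mathsf h]$ is symmetric. Its entries vanish for even $k-j$ by parity, and for $k-j\ge3$ because there they equal those of $[\Gamma,\mathsf h]$. The remaining entries are
\[
u_j:=[A,\mathsf h]_{j,j+1}=h_j(\varphi_{j+1}^2-\varphi_j^2),\qquad u_0=0,\quad u_1=-\tfrac3{16},\quad|u_j|\le\tfrac3{16}.
\]
Truncate $A$ and $u$ to indices of modulus at most $N/3$, and place them on the ring. The commutator identity then holds with error $\OO(2^{-N/3})=\OO(\eps)$ in the entrywise $\ell_1$ norm.

Let $H$ and $H'$ have hoppings $h$ and $h+16\eps u$. Both are in the allowed class, and their values of $h_1$ differ by $3\eps$. The anti-Hermitian operator $\hat A=\sum_{j,k,\sigma}A_{jk}c_{j\sigma}^\dagger c_{k\sigma}$ satisfies $\|\hat A\|,\|[\hat A,H]\|=\OO(1)$. Second quantization preserves commutators, so $U=e^{16\eps\hat A}$ obeys $\|U-1\|=\OO(\eps)$ and $\|H'-UHU^\dagger\|=\OO(\eps^2)$. Also $\|H'-H\|=\OO(\eps)$. It follows that
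\[
\|e^{-\ii H't}-e^{-\ii Ht}\|^2=\OO\big(\min\{1,\ \eps t,\ \eps+\eps^2t\}^2\big)=\OO(\eps^2t).
\]
For one experiment of duration $t$, the two outcome distributions thus satisfy $\sum_o\sqrt{p_op'_o}\ge1-\OO(\eps^2t)$, since this sum is at least the overlap of the purified final states. By induction on the decision tree, the corresponding sum for a protocol of total time $T$ is at least $1-\OO(\eps^2T)$. A successful protocol has total variation distance at least $\frac13$ between the two cases, which makes the sum at most $\sqrt{8/9}$. Hence $T=\Omega(\eps^{-2})$.
\end{proof}

\subsection{General graphs}

We now turn to the model of \cite{NLY}. On a graph with $N\ge2$ vertices and edge set $\mathcal E$, let
\begin{equation}\label{eq:graph}
H(\theta)=-\sum_{\{i,j\}\in\mathcal E,\,\sigma}h_{ij}(c_{i\sigma}^\dagger c_{j\sigma}+c_{j\sigma}^\dagger c_{i\sigma})+\sum_i\xi_in_{i\up}n_{i\dn},
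\end{equation}
where $\theta=(h,\xi)\in\mathbb R^M$ and $M=|\mathcal E|+N$. As in \cite{CPR}, we pass from one example with a nondegenerate spectral Jacobian to a generic statement.

\begin{theorem}\label{thm:generic}
For every graph there is a nonzero polynomial $p$ on $\mathbb R^M$ with the following property. For every compact set $\Theta\subset\{p\ne0\}$ and $0<\eps,\eta\le\frac12$, a control-free protocol estimates every $\theta\in\Theta$ within $\eps$, with probability at least $1-\eta$. It uses at most four Fermions and total time $C_\Theta\,\eps^{-1}\log(\eta^{-1}\log(2/\eps))$.
\end{theorem}

\begin{proof}
For $q=1,2$, let $H^{(q)}$ be the restriction of $H$ to $q$ particles of each spin. Let $\tau(\theta)$ be the polynomial map listing the traces $\tau_k^{(q)}=\operatorname{tr}(H^{(q)})^k$, for $k$ up to the dimension of each sector. We claim that $\tau$ has rank $M$ somewhere.

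Take $h=0$ and $\xi_i=2^i$. The state with only site $i$ full has the simple eigenvalue $\xi_i$ of $H^{(1)}$. The state with only $i$ and $j$ full has the simple eigenvalue $\xi_i+\xi_j$ of $H^{(2)}$. These extend to analytic eigenvalues $E_i(\theta)$ and $E_{ij}(\theta)$. Hops between two full sites are forbidden, so second-order perturbation theory gives, for each edge $\{i,j\}$,
\[
E_i=\xi_i+\frac2{\xi_i}\sum_{k\sim i}h_{ik}^2+\OO(\|h\|^3),\qquad
E_i+E_j-E_{ij}=2\Big(\frac1{\xi_i}+\frac1{\xi_j}\Big)h_{ij}^2+\OO(\|h\|^3).
\]
Evaluate the Jacobian of these $M$ analytic functions at $h_{ij}=\lambda$ for all edges, and divide the edge rows by $\lambda$. As $\lambda\to0$ the result tends to an invertible diagonal matrix. A simple eigenvalue is locally a smooth function of the characteristic polynomial, and hence of $\tau$. This proves the claim.

Let $d_q$ be the largest number of distinct eigenvalues of $H^{(q)}(\theta)$ over all $\theta$. By its Vandermonde factorization, the polynomial $\det(\tau^{(q)}_{k+l})_{0\le k,l<d_q}$ is nonzero exactly where this number is attained. Let $p$ be the product of these two determinants and a nonzero $M\times M$ minor of the Jacobian of $\tau$.

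Near a point with $p\ne0$ no eigenvalue can split. So the multiplicities are constant, and the eigenvalues and eigenprojections are analytic. Since $\tau$ is a smooth function of the eigenvalues and has rank $M$, some $M$ of them, say $\omega_1,\dots,\omega_M$, are local coordinates. On a small ball the map $\theta\mapsto(\omega_n)$ is therefore bi-Lipschitz. After shrinking the ball, there are fixed unit vectors $\chi_n$, each with two or four particles, that stay within $\frac1{100}$ of the respective eigenspaces.

Prepare $(\ket-+\ket{\chi_n})/\sqrt2$, evolve, and measure the Hermitian real or imaginary part of $2\ket{\chi_n}\!\bra-$. Since $H\ket-=0$, the signal is $\bra{\chi_n}e^{\ii Ht}\ket{\chi_n}$. This is within $\frac12$ of $e^{\ii\omega_nt}$ for all $t$. Lemma~\ref{lem:rpe} gives the stated cost on this ball.

Finally, choose finitely many such balls whose concentric halves cover $\Theta$. An estimate of $\theta$ to a fixed accuracy then selects a ball containing $\theta$. For two-particle $\chi$, the same signal at a fixed short time gives $\bra\chi H\ket\chi$ to any fixed accuracy, and finitely many such values determine $\theta$ linearly. This preliminary step costs $\OO_\Theta(\log\eta^{-1})$.
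\end{proof}

\section{Conclusion and discussion}

Quantum control is not a prerequisite for scalable Heisenberg-limited learning. In the extended Hubbard ring, the interactions protect local phases well enough to reveal every coefficient, and without them the standard quantum limit returns. For the question raised in \cite{NLY}, the number of inserted unitaries can be reduced to zero in two settings: uniformly in $N$ for the rings of Theorem~\ref{thm:main}, and for almost every instance of the original model.

The results have limits. The size-independent bound needs one dimension, a nearest-neighbor interaction that dominates the hopping, nearly uniform interactions, and chemical potentials of order $1/\log\eps^{-1}$. We have not optimized $\rho$. In two dimensions a wall is extended, and the relative bound \eqref{eq:rel} degrades with its length, so a different argument would be needed. Theorem~\ref{thm:generic} has none of these restrictions, but gives no bound on $C_\Theta$. It is open whether that constant is polynomial in $N$ for randomly perturbed coefficients.

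On the experimental side, Corollary~\ref{cor:one} requires only occupation patterns, one two-mode rotation and a two-mode readout. The parallel protocol is more demanding. Its states are entangled within short blocks, and its preparation error must be small over a whole light cone of $\OO(\eps^{-1})$ sites. It would be useful to determine the best control-free precision when the initial state has a small but fixed density of defects.

\end{document}
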